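\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\par\noindent\textit{Proof. }}{\hfill$\Box$\par\medskip}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Failure and Sharp Replacement of the Sign Condition in the Maximum Principle for Sweeping Processes with a Nonsmooth Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Maximum Principle of de Pinho, Ferreira and Smirnov for sweeping processes with a nonsmooth set imposes a sign condition on the measure attached to each constraint. We construct a problem, satisfying all their assumptions, for which this condition fails with both one-sided limits of the adjoint arc. Among polyhedral corners whose normals have a nonnegative, diagonally dominant Gramian matrix, we determine those at which it survives. For global minimizers, under diagonal dominance and convexity of the velocity sets, we prove a Maximum Principle with a new jump law in its place: the adjoint jumps by limits of products of projections onto the tangent hyperplanes and under-relaxed projections onto the tangent half-spaces. For a diagonally dominant polyhedral corner and a state-independent perturbation, this law describes exactly the changes of the adjoint that a problem can force across a time interval, however short.
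\end{abstract}

\section{Introduction}

The controlled version of Moreau's sweeping process \cite{Moreau} is the inclusion
\begin{equation}\label{SP}
\dot x(t)\in f(t,x(t),u(t))-N_{C(t)}(x(t)),\qquad u(t)\in U.
\end{equation}
Maximum Principles for \eqref{SP} with a smooth set were obtained in \cite{BK}, \cite{AC} and \cite{PFS19}, among others, and polyhedral sets were treated by discrete approximations in \cite{CHHM}. We are concerned with the problem
$$
(P)\left\{
\begin{array}{l}
\mbox{Minimize }\ \phi(x(T))\\[1mm]
\mbox{over the processes $(x,u)$ satisfying \eqref{SP} a.e. in $[0,T]$ and}\\[1mm]
\qquad (x(0),x(T))\in C_0\times C_T,
\end{array}\right.
$$
where the set $C(t)=\{x\in\R^n:\psi^i(t,x)\le 0,\ i=1,\dots,I\}$ may have corners.

De Pinho, Ferreira and Smirnov \cite{PFS} derived a Maximum Principle for $(P)$ by exponential penalization. They assume that the Gramian matrix of the nearly active gradients is nonnegative and diagonally dominant; see also \cite{NZ} for constant sets. Their adjoint arc $p$ has bounded variation, and $dp$ contains a term $\nabla_x\psi^i\,d\eta^i$, with a signed measure $\eta^i$, for each constraint. They single out one conclusion as absent from their earlier work:
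\begin{equation}\label{sign}
\ip{\nabla_x\psi^i(t,\hat x(t))}{p(t)}\,d\eta^i(t)\ge 0,\qquad i=1,\dots,I.
\end{equation}
The same condition is part of the more general principles of Chamoun and Zeidan \cite[Theorem 2.1 (vi)]{CZ} and of Bettiol, Bruneau and Rouot \cite[Theorem 2.1 (viii)]{BBR}. In the latter, $p$ is right continuous on $]0,T[$.

In this paper we ask how much can be said about the measures $\eta^i$. The answer has three parts.

First, \eqref{sign} is not a necessary condition. In Theorem \ref{counter} we give a problem that satisfies every assumption of \cite{PFS}, has a corner arbitrarily close to that of an orthant, and whose normalized multipliers all satisfy
$$
\ip{\nabla_x\psi^3}{p(t\pm)}=-\kappa\ \mbox{ for all } t,\qquad \eta^3=\kappa\,\delta_{1},\qquad\kappa>0.
$$
So no choice of $p(t)$ between its one-sided limits restores \eqref{sign}. Corollary \ref{survive} and Theorem \ref{class} locate the threshold for polyhedral corners with a nonnegative, diagonally dominant Gramian matrix. With a fixed convention for $p(t)$ between these limits, \eqref{sign} is valid exactly when the normals are pairwise orthogonal. If the more favourable limit may be chosen for each constraint and each jump, it is valid exactly when every normal is orthogonal to all but at most one of the others.

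Second, we prove a Maximum Principle, Theorem \ref{main}, in which \eqref{sign} is replaced by a law for the jumps of $p$ and a condition on the continuous part of $\eta^i$. It holds under the assumptions of \cite{PFS}, even without the nonnegativity of the Gramian matrix, and it retains all the other conclusions of that paper. For a smooth set it is strictly stronger than the principle with \eqref{sign}. We keep the global minimizers and convex velocity sets of \cite{PFS}, and do not pursue the wider classes of data in \cite{CZ,BBR}.

Third, the law is sharp. Consider a diagonally dominant polyhedral corner, with $f$ independent of $x$. By Theorem \ref{sharp}, the adjoint can be forced to pass from one given value to another if and only if the law permits it, and the passage can be confined to any prescribed time interval. We do not claim that every such passage can be forced at a single instant.

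Several ingredients come from earlier work. The estimate of the variation of $p$ is a discrete form of the one in \cite{PFS}. Instead of a penalty we use the cyclic subgradient projections of \cite{CL}. The alternative obtained at each projection is the M-stationarity of complementarity problems \cite{Outrata}, which also underlies \cite{CHHM}. Filling a jump with a curve is the graph completion of \cite{BR}. Projections onto the faces are known to govern the sensitivity of the Skorokhod map \cite{DI,LR}, and the length of their orbits is studied in \cite{GT}. A different threshold on the angles, for directional differentiability of the solution map, is found in \cite{BC}.

Section \ref{Prel} contains the assumptions, the jump law and the approximating scheme. Section \ref{ApFam} treats the approximating problems, and section \ref{MP} passes to the limit. Sharpness is proved in section \ref{Sharp}. The counterexamples are in section \ref{Ex}.

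\section{Preliminaries}\label{Prel}

\noindent{\bf Notation}

We write $[a]_+=\max\{a,0\}$, $d(x,S)$ for the distance to a set and $A^*$ for the transpose. The symbols $N_S$ and $\partial$ stand for the limiting normal cone and subdifferential \cite{RW}. Gradients are taken with respect to $x$. For $p\in BV([0,T];\R^n)$ we put $p(0-)=p(0)$ and $p(T+)=p(T)$, so that $dp(\{t\})=p(t+)-p(t-)$ for all $t\in[0,T]$.

A finite family $\mathbf n=\{n_i\}$ of nonzero vectors is \emph{dominant} if, for some $\rho<1$,
\begin{equation}\label{dom}
\sum_{j\ne i}|\ip{n_i}{n_j}|\le\rho|n_i|^2\quad\mbox{for all } i.
\end{equation}
Such a family is linearly independent, and $\{n_i^\circ\}$ denotes the dual basis of its span. If $p'=p-\eta n_i$, where $\eta=\theta\ip{n_i}{p}/|n_i|^2$ and $\theta\in[0,1]$, then
\begin{equation}\label{lyap}
\sum_j|\ip{n_j}{p'}|\le\sum_j|\ip{n_j}{p}|-(1-\rho)|n_i|^2|\eta| .
\end{equation}
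Indeed, the $i$-th term drops by $|n_i|^2|\eta|$, and the others grow by at most $\rho|n_i|^2|\eta|$ in total.

\begin{definition}
The \emph{elementary maps} of $\mathbf n$ are
$$
P_i\,p=p-\frac{\ip{n_i}{p}}{|n_i|^2}\,n_i,\qquad
Q_{i,\theta}\,p=p-\theta\,\frac{[\ip{n_i}{p}]_+}{|n_i|^2}\,n_i,\quad\theta\in[0,1].
$$
The set $\J_{\mathbf n}(q)$ is the closure of the set of vectors $Wq$, where $W$ is a finite, possibly empty, composition of elementary maps.
\end{definition}

Thus a positive normal component may be removed in part, while a negative one is removed entirely or left alone. The elementary maps are positively homogeneous and nonexpansive. Hence $d(r,\J_{\mathbf n}(q))$ is $1$-Lipschitz in $q$ and in $r$.

\medskip
\noindent{\bf Assumptions on the data of $\mathbf{(P)}$}
\begin{itemize}
\item[H1:] The functions $\psi^i$ are $C^2$ and the graph $\mathcal G$ of $C(\cdot)$ is compact. At each $(t,x)\in\mathcal G$, the family $\{\nabla\psi^i(t,x):\psi^i(t,x)=0\}$ is dominant.
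\item[H2:] The set $U$ is compact and the sets $f(t,x,U)$ are convex. The function $f$ is continuous, and $C^1$ in $x$, with $\nabla f$ bounded for $(t,x)$ near $\mathcal G$ and $u\in U$.
\item[H3:] The set $C_0\subset C(0)$ is compact, $C_T$ is closed and $\phi$ is Lipschitz.
\end{itemize}

The assumptions of \cite{PFS} are stronger. There $C_T\subset C(T)$ is compact, and the last sentence of H1 is replaced by the following.
\begin{itemize}
\item[(A):] There are $\beta>0$ and $\rho\in\,]0,1[$ such that $|\nabla\psi^i|$ is bounded away from zero where $|\psi^i|\le\beta$, and the derivative of $\psi^i$ vanishes where $\psi^i\le-2\beta$. At every point, the gradients of the functions with $-2\beta<\psi^i\le\beta$ have nonnegative inner products and satisfy \eqref{dom}.
\end{itemize}
We use (A) only to check that our counterexample falls within the scope of \cite{PFS}.

By H1 and compactness, we can fix $\beta>0$ and $\rho<1$ with the following property. On the set $\mathcal N$ of points of $[0,T]\times\R^n$ within distance $\beta$ of $\mathcal G$, the gradients of the functions with $\psi^i\ge-\beta$ have norm at least $\beta$ and satisfy \eqref{dom}. We take $\beta$ so small that $\nabla f$ is bounded on $\mathcal N\times U$. Every absolutely continuous solution of \eqref{SP} then satisfies
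\begin{equation}\label{state}
\dot x=f(t,x,u)-\sum_i\xi^i\nabla\psi^i(t,x),\qquad \xi^i\ge0,\quad \xi^i\psi^i(t,x)=0\quad\mbox{a.e.},
\end{equation}
with uniquely determined integrable functions $\xi^i$. For $x'\in C(t)$, Taylor's formula gives $\xi^i\ip{\nabla\psi^i(t,x)}{x'-x}\le({\rm const})\,\xi^i|x'-x|^2$. By Gronwall's lemma, the control and the initial state determine the solution.

\medskip
We now introduce the approximating scheme. Let $h=T/N$, $t_k=kh$ and $x_0\in C(0)$. For $k=1,\dots,N$, take a measurable $v(t)\in f(t,x_{k-1},U)$ on $[t_{k-1},t_k[$ and set
\begin{equation}\label{scheme}
\begin{gathered}
y_k^0=x_{k-1}+\int_{t_{k-1}}^{t_k}v\,dt,\qquad x_k=y_k^I,\\
y_k^i=y_k^{i-1}-h\xi_k^i\nabla\psi_k^i,\qquad h\xi_k^i=\frac{[\psi_k^i]_+}{|\nabla\psi_k^i|^2},\qquad i=1,\dots,I.
\end{gathered}
\end{equation}
Here $\psi_k^i$ and its derivatives are evaluated at $(t_k,y_k^{i-1})$, and $\xi_k^i=0$ if $\psi_k^i\le0$. The scheme corrects one constraint at a time, and this is the origin of the elementary maps. We identify sequences indexed by $k$ with step functions of $t$.

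\begin{theorem}\label{conv}
Assume H1 and H2. For small $h$, the scheme \eqref{scheme} is well defined, its points stay in $\mathcal N$, and the $\xi_k^i$ are bounded independently of $h$, $x_0$ and $v$.

Any sequence of such discrete trajectories with $h\to0$ has a subsequence along which the states converge uniformly, and the $\xi^i$ weakly-$*$ in $L^\infty$, to a Lipschitz solution of \eqref{SP}, \eqref{state} for some control $u$. If $\hat u$ is a control and $v-f(\cdot,x_{k-1},\hat u)\to0$ in $L^1$, we may take $u=\hat u$.
\end{theorem}

\begin{proof}
Put $V=\sum_i[\psi^i]_+$ and fix $\rho'\in\,]\rho,1[$. Consider the $i$-th correction at a point of $\mathcal N$ where $V$ is small, and let $\epsilon_i=[\psi_k^i]_+$. The point moves by at most $\epsilon_i/\beta$. By Taylor's formula, the new value of $[\psi^i]_+$ is $O(\epsilon_i^2)$. The other functions with $\psi^j\ge-\beta$ change by at most $\rho\epsilon_i+O(\epsilon_i^2)$ in total, and the remaining ones stay negative. So the correction removes the violation $\epsilon_i$ and creates new violations of total size at most $\rho'\epsilon_i$. In particular, it does not increase $V$.

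Let $V'$ and $V''$ be the values of $V$ at $(t_k,y_k^0)$ and $(t_k,y_k^I)$. Any violation left at the end was created during the cycle. Therefore
$$
V''\le V'-(1-\rho')\sum_i\epsilon_i,\qquad V''\le\rho'\sum_i\epsilon_i,
$$
and these inequalities give $V''\le\rho'V'$. The move from $(t_{k-1},x_{k-1})$ to $(t_k,y_k^0)$ increases $V$ by at most $K_0h$, for a constant $K_0$. Hence $V\le K_0h/(1-\rho')$ as long as the points stay in $\mathcal N$. For small $h$, a point of $\mathcal N$ obeying this bound lies within $\beta/2$ of $\mathcal G$, by compactness. Since consecutive points are $O(h)$ apart, they never leave $\mathcal N$. This proves the first assertion.

Along a subsequence, the states converge uniformly to a Lipschitz arc with $x(t)\in C(t)$, and $v$ and the $\xi^i$ converge weakly-$*$. The limit of $\xi^i$ vanishes where $\psi^i(t,x(t))<0$. By convexity, the limit of $v$ belongs to $f(t,x(t),U)$ a.e., and Filippov's lemma provides $u$. In the last case of the statement this limit is $f(t,x(t),\hat u(t))$. Summing \eqref{scheme} over $k$ and passing to the limit gives \eqref{state}.
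\end{proof}

\section{Approximating Family of Optimal Control Problems}\label{ApFam}

Assume H1--H3. Let $(\hat x,\hat u)$ be a global solution to $(P)$, and let $\{u_l\}$ be dense in $U$. For $\nu\in\mathbb N$ and $w\in\R^\nu$, put $s(w)=\sum_lw^l$ and
$$
F(t,x,w)=f(t,x,\hat u(t))+\sum_{l=1}^\nu w^l\big(f(t,x,u_l)-f(t,x,\hat u(t))\big).
$$
If $w\ge0$ and $s(w)\le1$, then $F(t,x,w)\in f(t,x,U)$. Consider the finite dimensional problem
$$
(P_\nu)\left\{
\begin{array}{l}
\mbox{Minimize }\ \phi(x_N)+\nu\,d(x_N,C_T)+|x_0-\hat x(0)|^2+h\sum_ks(w_k)^2\\[1mm]
\mbox{over $x_0\in C_0$ and $w_k\ge0$ with $s(w_k)\le1$, $k=1,\dots,N$,}\\[1mm]
\mbox{where $x_k$ is given by \eqref{scheme} with $v(t)=F(t,x_{k-1},w_k)$.}
\end{array}\right.
$$
By Theorem \ref{conv} and uniqueness, we can choose $N=N(\nu)\ge\nu$ so large that the data $x_0=\hat x(0)$, $w=0$ give $|x_N-\hat x(T)|\le\nu^{-2}$. We fix a minimizer of $(P_\nu)$, which exists by compactness, and usually omit the index $\nu$.

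\begin{lemma}\label{lemconv}
Along a subsequence, $h\sum_ks(w_k)\to0$, the minimizing states converge uniformly to $\hat x$, and the $\xi_k^i$ converge weakly-$*$ to the functions $\xi^i$ associated with $(\hat x,\hat u)$ by \eqref{state}.
\end{lemma}

\begin{proof}
The minimum of $(P_\nu)$ is at most $\phi(\hat x(T))+o(1)$. Hence $d(x_N,C_T)\to0$, and the limit $x$ given by Theorem \ref{conv} is admissible for $(P)$. Thus $\phi(x(T))\ge\phi(\hat x(T))$, so the last two terms of the cost tend to zero. The Cauchy--Schwarz inequality gives $h\sum_k s(w_k)\to0$. The last assertion of Theorem \ref{conv} and uniqueness give $x=\hat x$.
\end{proof}

\begin{proposition}\label{nco}
There exist $\lambda>0$, a vector $\zeta$ normal to $C_T$ at a point nearest to $x_N$, numbers $\eta_k^i$, and vectors $p_0$ and $p_k^0,\dots,p_k^I=:p_k$ $(k=1,\dots,N)$ such that:
\begin{itemize}
\item[{\bf(a)}] (nontriviality condition) $\lambda+|\zeta|=1$;
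\item[{\bf(b)}] (adjoint equation)
\begin{align*}
p_k^0-p_{k-1}&=-\int_{t_{k-1}}^{t_k}\nabla F(t,x_{k-1},w_k)^*p_k^0\,dt,\\
p_k^i-p_k^{i-1}&=\eta_k^i\nabla\psi_k^i+h\xi_k^i\nabla^2\psi_k^i\,(p_k^i-2\eta_k^i\nabla\psi_k^i);
\end{align*}
\item[{\bf(c)}] (projection rule) $\eta_k^i=0$ if $\psi_k^i<0$, and otherwise
$$
\eta_k^i=\theta_k^i\alpha_k^i,\qquad \alpha_k^i=\ip{\nabla\psi_k^i}{p_k^i}/|\nabla\psi_k^i|^2,\qquad\theta_k^i\in[0,1],
$$
with $\theta_k^i=1$ if $\xi_k^i>0$, and $\theta_k^i\in\{0,1\}$ if $\alpha_k^i<0$;
\item[{\bf(d)}] (maximization condition) if $s(w_k)<1$ and $l\le\nu$, then
$$
\int_{t_{k-1}}^{t_k}\ip{p_k^0}{f(t,x_{k-1},u_l)-f(t,x_{k-1},\hat u(t))}\,dt\le2\lambda h\,s(w_k);
$$
\item[{\bf(e)}] (transversality condition)
$$
p_0\in2\lambda(x_0-\hat x(0))+N_{C_0}(x_0),\qquad -p_N\in\lambda\partial\phi(x_N)+\zeta.
$$
\end{itemize}
\end{proposition}

\begin{proof}
For a locally Lipschitz function $g$ and a locally Lipschitz map $G$, the set $\partial(g\circ G)(x)$ is contained in the union of the sets $\partial\ip{y}{G}(x)$ over $y\in\partial g(G(x))$; see \cite[Theorem 10.49]{RW}. We apply this to the successive steps of \eqref{scheme}, regarded as maps of the state and of $w$, and denote the successive state components of $y$ by $-p_k^i$.

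The step producing $y_k^0$ is $C^1$. The $i$-th correction is locally the identity if $\psi_k^i<0$. Otherwise, the function to be subdifferentiated at $\bar y=y_k^{i-1}$ is
$$
y\mapsto-\ip{p_k^i}{y}+[\psi(y)]_+\,\alpha(y),\qquad \psi=\psi^i(t_k,\cdot),\quad\alpha=\ip{\nabla\psi}{p_k^i}/|\nabla\psi|^2.
$$
If $\psi(\bar y)>0$, this function is $C^1$, and $\nabla\alpha=\nabla^2\psi\,(p_k^i-2\alpha\nabla\psi)/|\nabla\psi|^2$. We obtain (b) with $\theta_k^i=1$. If $\psi(\bar y)=0$, then $[\psi]_+(\alpha-\alpha(\bar y))$ is strictly differentiable at $\bar y$, with derivative zero. The limiting subgradients of $\alpha(\bar y)[\psi]_+$ at $\bar y$ are the vectors $\theta\alpha(\bar y)\nabla\psi(\bar y)$, where $\theta\in[0,1]$ if $\alpha(\bar y)\ge0$ and $\theta\in\{0,1\}$ if $\alpha(\bar y)<0$. This proves (b) and (c).

Fermat's rule and the sum rule now give (d) and (e), with $\lambda=1$ and $\zeta\in\nu\,\partial d(x_N,C_T)$. Such a $\zeta$ is normal to $C_T$ at a nearest point \cite[Example 8.53]{RW}. Dividing the multipliers by $1+|\zeta|$ gives (a).
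\end{proof}

\section{Maximum Principle for $(P)$}\label{MP}

We now let $\nu\to\infty$ in Proposition \ref{nco}. A hat indicates evaluation along $(\hat x,\hat u)$. We put
$$
A(t)=\{i:\hat\psi^i(t)=0\},\qquad \mathbf n(t)=\{\nabla\hat\psi^i(t):i\in A(t)\}.
$$

\noindent\emph{Bounds.} By (b) and (c), each backward step multiplies the norm of the adjoint by at most $1+O(h)$. Since $p_N$ is bounded, so are all the $p_k^i$.

Fix $\tau\in[0,T]$. For $t_k$ in a small interval around $\tau$ and $\nu$ large, $\eta_k^i=0$ for $i\notin A(\tau)$, and the gradients with indices in $A(\tau)$ satisfy \eqref{dom}. Consider $\sum_{j\in A(\tau)}|\ip{\nabla\psi^j}{p}|$, with the gradients taken at the current point of the scheme. By \eqref{lyap}, the passage from $p_k^i$ to $p_k^{i-1}$ decreases this sum by at least $(1-\rho)\beta^2|\eta_k^i|-O(h)$. The passage from $p_k^0$ to $p_{k-1}$ changes it by $O(h)$. Adding these estimates, and covering $[0,T]$ by finitely many such intervals, we find $M$, independent of $\nu$, with
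\begin{equation}\label{TV}
\sum_{k,i}|\eta_k^i|\le M.
\end{equation}

Let $p^\nu=p_k$ on $[t_k,t_{k+1}[$ and $p^\nu(T)=p_N$. By \eqref{TV} and Helly's theorem, along a subsequence $p^\nu\to p\in BV$ at every point of $[0,T]$, and $dp^\nu\to dp$ weakly-$*$. We may also assume that $\lambda$ and $\zeta$ converge, and that
$$
\sum_k\eta_k^i\delta_{t_k}\to\eta^i,\qquad\sum_{k,i}|\eta_k^i|\delta_{t_k}\to\mu\qquad\mbox{weakly-$*$}.
$$
The measure $\eta^i$ is null on $\{t:\hat\psi^i(t)<0\}$.

\medskip
\noindent\emph{The usual conditions.} By \eqref{TV}, both $h\sum_{k,i}|\eta_k^i|$ and $h\sum_{k,i}|p_k^i-p_{k-1}|$ are $O(h)$. Hence Lemma \ref{lemconv} and dominated convergence allow us to pass to the limit in (b):
\begin{equation}\label{adj}
dp=-(\nabla\hat f)^*p\,dt+\sum_i\xi^i\nabla^2\hat\psi^i\,p\,dt+\sum_i\nabla\hat\psi^i\,d\eta^i.
\end{equation}
By (c),
$$
\sum_kh\xi_k^i|\ip{\nabla\psi_k^i}{p_k^i}|=\sum_kh\xi_k^i|\nabla\psi_k^i|^2|\eta_k^i|=O(h),
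$$
and so $\xi^i\ip{\nabla\hat\psi^i}{p}=0$ a.e. The left side of (d) is at most $({\rm const})\,h\,s(w_k)$ for every $k$, including those with $s(w_k)=1$. Thus the integral of $\ip{p}{f(t,\hat x,u_l)-\hat f}$ over any interval is nonpositive, for every $l$. Since $\{u_l\}$ is dense, the maximization condition follows. The inclusions (e) pass to the limit because the limiting normal cone and subdifferential have closed graphs. If the limit of $\lambda$ is zero, then $|p(T)|=1$.

\medskip
\noindent\emph{The continuous part of $\eta^i$.} Let $\tau\in\,]0,T[$ satisfy $\mu(\{\tau\})=0$, and let $i\in A(\tau)$ with $a=\ip{\nabla\hat\psi^i(\tau)}{p(\tau)}\ne0$. Over a small interval around $\tau$, the sum of all the $|\eta_k^j|$ is small for large $\nu$, and hence the adjoint vectors there are close to $p(\tau)$. We can therefore choose the interval and $c>0$ so that, on it, $\alpha_k^i$ has the sign of $a$ and $|\eta_k^i|<c<|\alpha_k^i|$. If $a>0$, then (c) gives $\eta_k^i\ge0$. If $a<0$, it gives $\eta_k^i\in\{0,\alpha_k^i\}$, and so $\eta_k^i=0$. Near $\tau$, the measure $\eta^i$ is thus nonnegative in the first case and null in the second. Only countably many points $\tau$ are atoms of $\mu$.

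\medskip
\noindent\emph{The jumps.} Fix $\tau\in[0,T]$ and write $\mathbf n(\tau)=\{n_j\}$. For small $\epsilon>0$, let $t'=\max\{\tau-\epsilon,0\}$ and $t''=\min\{\tau+\epsilon,T\}$. For large $\nu$, the steps between $t'$ and $t''$ have $\eta_k^i=0$ for $i\notin A(\tau)$, and $\nabla\psi^j-n_j=O(\epsilon)$ for $j\in A(\tau)$. We cannot simply replace $\nabla\psi^j$ by $n_j$, because the number of steps is unbounded. Instead, to each discrete adjoint vector $p$ we associate
$$
\tilde p=p+\sum_{j\in A(\tau)}\ip{\nabla\psi^j-n_j}{p}\,n_j^\circ,
$$
with the gradients taken at the corresponding point of the scheme. Then $\tilde p=p+O(\epsilon)$ and $\ip{n_j}{\tilde p}=\ip{\nabla\psi^j}{p}$. Consecutive points are $O(h)$ apart, so (b) and (c) give $\tilde p_{k-1}=\tilde p_k^0+O(h)$ and, whenever $\psi_k^i\ge0$,
$$
\tilde p_k^{\,i-1}=\tilde p_k^{\,i}-\theta_k^i\frac{\ip{n_i}{\tilde p_k^{\,i}}}{|n_i|^2}\,n_i+O(\epsilon|\eta_k^i|+h).
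$$
If $0<\theta_k^i<1$, then $\alpha_k^i\ge0$, and the inner product differs from its positive part by $O(h)$. Every step is therefore the identity or an elementary map of $\mathbf n(\tau)$, up to an error $O(\epsilon|\eta_k^i|+h)$. These maps are nonexpansive, so the errors at most add up, and \eqref{TV} gives
$$
d\big(p^\nu(t'),\J_{\mathbf n(\tau)}(p^\nu(t''))\big)=O(\epsilon).
$$
Letting $\nu\to\infty$ and then $\epsilon\to0$, we get $p(\tau-)\in\J_{\mathbf n(\tau)}(p(\tau+))$.

Finally, suppose that $f$ does not depend on $x$ and that the constraints met by $\hat x$ are linear and independent of $t$. For large $\nu$ there are then no errors at all, and $p_0$ is the image of $p_N$ under a composition of elementary maps.

We have proved the following result.

\begin{theorem}\label{main}
Assume H1--H3, and let $(\hat x,\hat u)$ be a global solution to $(P)$. There exist $\lambda\ge0$, $p\in BV([0,T];\R^n)$, nonnegative $\xi^i\in L^\infty$ and finite signed measures $\eta^i$, with $\xi^i$ and $\eta^i$ null on $\{t:\hat\psi^i(t)<0\}$, such that:
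\begin{itemize}
\item[{\bf a)}] $\lambda+|p(T)|\ne0$;
\item[{\bf b)}] $\dot{\hat x}=\hat f-\sum_i\xi^i\nabla\hat\psi^i$ a.e.;
\item[{\bf c)}] equation \eqref{adj} holds as an identity of measures on $[0,T]$;
\item[{\bf d)}] $\xi^i\ip{\nabla\hat\psi^i}{p}=0$ a.e., for all $i$;
\item[{\bf e1)}] the continuous part of $\eta^i$ is nonnegative on $\{\ip{\nabla\hat\psi^i}{p}>0\}$ and null on $\{\ip{\nabla\hat\psi^i}{p}<0\}$, for all $i$;
\item[{\bf e2)}] $p(t-)\in\J_{\mathbf n(t)}(p(t+))$ for all $t\in[0,T]$;
\item[{\bf f)}] $\ip{p(t)}{f(t,\hat x(t),u)}\le\ip{p(t)}{\hat f(t)}$ for all $u\in U$, a.e. $t$;
\item[{\bf g)}] $p(0)\in N_{C_0}(\hat x(0))$ and $-p(T)\in\lambda\partial\phi(\hat x(T))+N_{C_T}(\hat x(T))$.
\end{itemize}
If $f$ does not depend on $x$, and every constraint that is active somewhere along $\hat x$ has the form $\psi^i=\ip{n_i}{x}$ with $n_i\in\mathbf n$, then also $p(0)\in\J_{\mathbf n}(p(T))$.
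\end{theorem}

We call $(\lambda,p,\xi,\eta)$ \emph{basic multipliers} if they are as in the theorem and satisfy a)--d), f) and g). Theorem 4.1 of \cite{PFS} asserts that there are basic multipliers satisfying \eqref{sign}.

Condition e1) implies \eqref{sign} for the continuous part of $\eta^i$. At an atom, \eqref{sign} depends on the value given to $p(t)$, and it is empty if that value is arbitrary. With $a_i^\pm=\ip{\nabla\hat\psi^i(t)}{p(t\pm)}$ and $\theta\in[0,1]$, we consider the readings
\begin{align*}
({\rm S}_\theta)\qquad&\big(\theta a_i^++(1-\theta)a_i^-\big)\,\eta^i(\{t\})\ge0&&\mbox{for all $i$ and $t$},\\
({\rm S}_*)\qquad&\max\big\{a_i^+\eta^i(\{t\}),\ a_i^-\eta^i(\{t\})\big\}\ge0&&\mbox{for all $i$ and $t$}.
\end{align*}
The second is the weakest: it lets $\theta$ depend on $i$ and $t$.

\begin{corollary}\label{survive}
If the vectors of each family $\mathbf n(t)$ are pairwise orthogonal, the multipliers of Theorem \ref{main} satisfy $({\rm S}_\theta)$ for every $\theta$. If each vector of each $\mathbf n(t)$ is orthogonal to all but at most one of the others, they satisfy $({\rm S}_*)$.
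\end{corollary}

\begin{proof}
The number $\eta^i(\{t\})$ is the coefficient of $n_i$ in $p(t+)-p(t-)$. Both readings are closed conditions, so we may suppose that $p(t-)$ is obtained from $p(t+)$ by finitely many elementary steps. We follow $a_i=\ip{n_i}{p}$ along these steps. If $n_i$ is orthogonal to the other vectors, then $a_i^-$ lies between $0$ and $a_i^+$, and $|n_i|^2\eta^i(\{t\})=a_i^+-a_i^-$. This gives $({\rm S}_\theta)$ for the index $i$.

Now let $\ip{n_i}{n_j}\ne0$, with both vectors orthogonal to the rest, and suppose that $({\rm S}_*)$ fails for $i$. We use only that each step has the form considered in \eqref{lyap}, a property unaffected by changing the signs of $n_i$ and $n_j$. So we may assume that $\eta^i(\{t\})>0$, $a_i^\pm<0$ and $\ip{n_i}{n_j}<0$. Since $\eta^i(\{t\})>0$, the number $a_i$ becomes positive at some step. The first such step subtracts a positive multiple of $n_j$, and therefore leaves $a_j\ge0$. All later steps preserve the pair of inequalities $a_i\ge0$, $a_j\ge0$. This contradicts $a_i^-<0$.
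\end{proof}

\section{Sharpness of the Jump Law}\label{Sharp}

Fix a dominant family $\mathbf n$ in $\R^n$, and let $K=\{x:\ip{n_i}{x}\le0\mbox{ for all }i\}$. A \emph{flat problem over $K$} is a problem $(P)$ satisfying H2 and H3, with state $(x,z)\in\R^n\times\R$, in which $f$ does not depend on the state and $C$ is the intersection of $K\times\R$ with a ball. The ball is centred at the origin and is so large that no trajectory reaches its boundary. Its normal is orthogonal to every active $(n_i,0)$, so H1 holds.

We say that the pair $(q,r)$ is \emph{forced} if some flat problem over $K$ has a global solution all of whose basic multipliers satisfy
$$
\lambda>0,\qquad p(T)=\lambda(q,-1),\qquad p(0)=\lambda(r,-1).
$$
No valid strengthening of the basic conditions can exclude a forced pair.

\begin{lemma}\label{force}
Let $f_0\in C^\infty([0,T];\R^n)$. Let $\hat x$ solve $\dot x\in f_0(t)-N_K(x)$, with $\hat x(0),\hat x(T)\in{\rm int}\,K$, and let $x^\delta$ be the solution starting at $\hat x(0)+\delta$. Suppose that
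\begin{equation}\label{frechet}
R(\delta):=\ip{q}{x^\delta(T)-\hat x(T)}-\ip{r}{\delta}\le o(|\delta|).
\end{equation}
Then $(q,r)$ is forced by a flat problem with a fixed initial state, $C_T=C$, a linear cost and a $C^\infty$ function $f$ affine in the control. Its only optimal trajectory is $(\hat x,0)$.
\end{lemma}

\begin{proof}
Choose $\tau,\epsilon>0$ so that $\hat x$ stays at distance greater than $2\epsilon$ from the boundary of $K$ on $[0,\tau]$. Put
$$
\gamma(s)=s+\sup_{0<|\delta|\le s}\frac{[R(\delta)]_+}{|\delta|},\qquad\omega(s)=\int_0^{2s}\gamma.
$$
On $[0,\epsilon]$ the function $\omega$ is convex and strictly increasing, $\omega(s)=o(s)$, and $R(\delta)\le\omega(|\delta|)$. Let $b\ge0$ be smooth, with integral $1$ and support in $]0,\tau[$. We minimize $z(T)-\ip{q}{x(T)}$ subject to
$$
\dot x\in f_0(t)+b(t)u-N_K(x),\qquad\dot z=b(t)(\ip{r}{u}+u_0),\qquad(x,z)(0)=(\hat x(0),0),
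$$
with the compact convex control set
$$
U=\{(u,u_0):|u|\le\epsilon,\ 2\omega(|u|)\le u_0\le2\omega(\epsilon)\}.
$$
Any control gives $x(T)=x^\delta(T)$, where $\delta=\int bu\,dt$. By Jensen's inequality, its cost exceeds that of the zero control by
$$
\int bu_0\,dt-R(\delta)\ge\int b\,(u_0-\omega(|u|))\,dt\ge\frac12\int bu_0\,dt.
$$
So the optimal controls are those that vanish a.e. where $b>0$.

The end point is interior to $C_T$. Hence a) and g) give $\lambda>0$ and, after normalization, $p(T)=(q,-1)$. By c), the last component of $p$ is constant, and $p$ equals a constant $(r',-1)$ on $[0,\tau]$. Condition f) gives $\ip{r'-r}{u}\le2\omega(|u|)$ for $|u|\le\epsilon$. Thus $r'=r$.
\end{proof}

\begin{theorem}\label{sharp}
For a dominant family $\mathbf n$ and $q,r\in\R^n$, the following are equivalent.
\begin{itemize}
\item[(i)] $r\in\J_{\mathbf n}(q)$.
\item[(ii)] There is a Lipschitz curve $\pi(s)=r+\sum_iH_i(s)n_i$, $s\in[0,1]$, from $r$ to $q$ such that, with $a_i=\ip{n_i}{\pi}$,
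\begin{equation}\label{curvesign}
a_i\,dH_i\ge0\quad\mbox{for all }i,
\end{equation}
and there is an at most countable family of disjoint intervals $]\alpha,\beta[\ \subset[0,1]$, each labelled by an index, with two properties. On an interval labelled $i$, only $H_i$ varies, and $a_i(\alpha)=0$. On the complement $E$ of the union of the intervals, each $dH_i$ is null where $a_i<0$.
\item[(iii)] The pair $(q,r)$ is forced.
\end{itemize}
Given $0<t'<t''<T$, the problem in (iii) can be chosen as in Lemma \ref{force}, with its optimal trajectory in the interior of $C$ outside $[t',t'']$.
\end{theorem}

Inequality \eqref{curvesign} is what remains true of \eqref{sign} at a jump. It holds along a curve that fills the jump, and this curve need not be a segment.

\medskip
\begin{proof}
The implication (iii)$\Rightarrow$(i) is the last assertion of Theorem \ref{main}.

\smallskip
\noindent(i)$\Rightarrow$(ii). Let $W_kq\to r$. Join the successive iterates that lead from $q$ to $W_kq$ by segments, and traverse this polygon backwards on $[0,1]$, with $\sum_i|\dot H_i^k|$ constant. By \eqref{lyap}, these speeds are bounded. Along a subsequence the polygons converge uniformly to a Lipschitz curve from $r$ to $q$. Each polygon satisfies \eqref{curvesign}. On a compact interval where $a_i\ne0$, the functions $H_i^k$ are therefore monotone in the appropriate direction for large $k$. So \eqref{curvesign} holds in the limit.

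Label by $i$ the parameter intervals of the steps $P_i$, and order all these intervals by decreasing length. The $l$-th has length at most $1/l$. By a diagonal argument we may assume that, for each $l$, either the $l$-th interval is eventually absent, or its label is eventually constant and its end points converge. The nondegenerate limits are disjoint and have the first property.

Let $a_i<0$ on a compact interval $J$. For large $k$, the function $H_i^k$ varies in $J$ only during steps $P_i$. Such a step has $a_i^k=0$ at its left end point, so its length is bounded below independently of $k$. These steps are thus among the first $l_0$, for a fixed $l_0$. It follows that $H_i$ is locally constant in $J$ outside the closures of the first $l_0$ limit intervals. This gives the second property.

\smallskip
\noindent(ii)$\Rightarrow$(iii). \emph{Step 1: the trajectory.} For each $i$, choose a countable dense subset of $E\cap\{a_i=0\}$. At each of its points insert an interval labelled $i$ on which the curve is constant, the inserted lengths being summable. Rescale the parameter to $[t',t'']$. We keep the notation $\pi$, $H_i$, $a_i$, and $E\subset[t',t'']$ is now the complement of all the labelled intervals. The properties in (ii) persist. In addition,
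\begin{equation}\label{dense}
\begin{array}{l}
\mbox{all but countably many points of $E\cap\{a_i=0\}$ are limits}\\
\mbox{of sequences of distinct intervals labelled $i$.}
\end{array}
\end{equation}

Let $[\alpha',\beta']$ denote the middle third of a labelled interval $]\alpha,\beta[$. Define $\eta^i$ as the restriction of $dH_i$ to $E$, plus an atom $H_i(\beta)-H_i(\alpha)$ at the point $\beta'$ of each interval labelled $i$. Put
$$
p(t)=r+\sum_i\eta^i([0,t])\,n_i.
$$
Then $p(0)=r$, $p(T)=q$ and $p=\pi$ on $E$. On a labelled interval, $p=\pi(\alpha)$ before $\beta'$ and $p=\pi(\beta)$ from $\beta'$ on. Only finitely many intervals exceed a given length, so $p$ is continuous at every point of $E$.

Let $Z_i$ be the union of $E\cap\{a_i\ge0\}$ and of the middle thirds labelled $i$. This set is closed, since distinct middle thirds can accumulate only in $E\cap\{a_i=0\}$. Choose nonnegative $C^\infty$ functions $g_i$ and $\xi^i$ such that $g_i$ vanishes exactly on $Z_i$, and $\xi^i$ is positive exactly on the open middle thirds labelled $i$. Set
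$$
\hat x=-\sum_ig_in_i^\circ,\qquad f_0=\dot{\hat x}+\sum_i\xi^in_i.
$$
Then $\hat x$ solves $\dot x\in f_0-N_K(x)$ and lies in ${\rm int}\,K$ outside $[t',t'']$. Moreover $\xi^i\ip{n_i}{p}=0$. It remains to verify \eqref{frechet}.

\smallskip
\noindent\emph{Step 2: nearby trajectories.} Let $\xi_\delta^i$ be the multipliers of $x^\delta$, and put $\Delta=x^\delta-\hat x$ and $m_i=\xi_\delta^i-\xi^i$. Then $\dot\Delta=-\sum_im_in_i$, and complementarity gives $m_i\ip{n_i}{\Delta}\ge0$. In particular $|\Delta|\le|\delta|$. Let $\sigma_j$ be the sign of $\ip{n_j}{\Delta}$ where this number is nonzero, and the sign of $m_j$ elsewhere. The derivative of $\ip{n_j}{\Delta}$ vanishes a.e. on its zero set, so
$$
\frac d{dt}\sum_j|\ip{n_j}{\Delta}|=-\sum_{i,j}\sigma_j\ip{n_j}{n_i}m_i\le-(1-\rho)\sum_i|n_i|^2|m_i|\quad\mbox{a.e.}
$$
Consequently
\begin{equation}\label{mTV}
\sum_i\int_0^T|m_i|\,dt\le({\rm const})\,|\delta|.
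\end{equation}

Fix an interval labelled $i$, and let $\beta''=(\beta'+\beta)/2$. On $[\alpha',\beta'']$ we have $g_j>0$ for $j\ne i$. For small $\delta$, the arc $x^\delta$ can meet only the $i$-th face there. On $[\alpha',\beta']$, the function $\ip{n_i}{x^\delta}$ starts at $O(|\delta|)$, increases at the rate $|n_i|^2\xi^i$ until it reaches zero, and then stays at zero. Afterwards it equals $-g_i$. Thus, for $|\delta|$ below a threshold depending on the interval,
\begin{equation}\label{exit}
\ip{n_i}{\Delta(\beta')}=0,\qquad\xi_\delta^i=0\ \mbox{ a.e. on }[\beta',\beta''].
\end{equation}

\smallskip
\noindent\emph{Step 3: proof of \eqref{frechet}.} Integration by parts gives
\begin{equation}\label{parts}
R(\delta)=\sum_i\int\ip{n_i}{\Delta}\,d\eta^i-\sum_i\int_0^T\ip{n_i}{p}\,\xi_\delta^i\,dt.
\end{equation}
Take any sequence of nonzero $\delta\to0$. By \eqref{mTV} and Helly's theorem, along a subsequence $\Delta/|\delta|$ converges pointwise and boundedly to some $D\in BV$.

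By \eqref{exit}, $\ip{n_i}{D}=0$ at the points $\beta'$ of the intervals labelled $i$, and so at all atoms of $\eta^i$. The positive part of $\eta^i|_E$ is carried by $Z_i$, where $\ip{n_i}{D}\le0$. The negative part of $\eta^i|_E$ has no atoms and is carried by $E\cap\{a_i=0\}$. By \eqref{dense}, all but countably many points of this set are continuity points of $D$ and limits of such points $\beta'$, so that $\ip{n_i}{D}=0$ there. Hence $\int\ip{n_i}{D}\,d\eta^i\le0$, and the first sum in \eqref{parts} is at most $o(|\delta|)$.

For the second sum, fix $c>0$ and let $B=\{t:\ip{n_i}{p(t)}\le-c\}$. Recall that $p$ is continuous at the points of $E$, and that $\ip{n_i}{p}=0$ on the intervals $]\alpha,\beta'[$ labelled $i$. The closure of $B$ therefore meets $Z_i$ only at the finitely many points $\beta'$ where $\ip{n_i}{p}$ drops by at least $c$. On the corresponding intervals $[\beta',\beta'']$ we use \eqref{exit}. On the rest of $B$, the function $g_i$ is bounded away from zero. So $\xi_\delta^i=0$ a.e. on $B$ for small $\delta$. Where $-c<\ip{n_i}{p}<0$ we have $\xi_\delta^i=m_i$. By \eqref{mTV},
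$$
-\int_0^T\ip{n_i}{p}\,\xi_\delta^i\,dt\le({\rm const})\,c\,|\delta|.
$$
Since $c$ is arbitrary, \eqref{frechet} follows, and Lemma \ref{force} applies.
\end{proof}

\section{Examples}\label{Ex}

We first check that e2) is more selective than \eqref{sign} for a smooth set. Let $K=\,]-\infty,0]$, $n_1=1$, $T=2$, $\hat x(t)=-(t-1)^2$ and $f_0=\dot{\hat x}$. Form the problem in the proof of Lemma \ref{force} with $q=-1$, $r=-1/2$ and $\omega(s)=s^2$. The zero control has basic multipliers, and for $\lambda=1$ they have $\eta^1=-\frac12\delta_1$. They satisfy \eqref{sign} in every reading. But $r\notin\J_{\mathbf n}(q)=\{-1,0\}$, so Theorem \ref{main} shows that this control is not optimal.

To contradict \eqref{sign} we must force a jump at one instant. We use a trajectory that slides along some faces, touches one more, and leaves them all at once.

\begin{lemma}\label{touch}
Let $\mathbf n=\{n_i\}_{i\in S\cup\{j\}}$, with $S\ne\emptyset$ and $j\notin S$, be a dominant basis of $\R^n$ with nonnegative inner products. Let $e=n_j^\circ$ and $v=e+\sum_{i\in S}c_in_i$ with all $c_i>0$, and let $\bar v$ be the projection of $v$ onto $K$. Suppose that $r$ is a multiple of $e$ and that
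\begin{equation}\label{two}
\ip{q}{\bar v}\le\ip{r}{e}\le\ip{q}{e}.
\end{equation}
Then there is a flat problem on $[0,2]$, as in Lemma \ref{force}, whose basic multipliers all have $\lambda>0$. For $\lambda=1$, they satisfy $p(0)=(r,-1)$ and $dp=(q-r,0)\,\delta_1$.
\end{lemma}

\begin{proof}
Put $w=v-e$, $\sigma(t)=-(t-1)^2$, $f_0=\dot\sigma v$ and $\hat x(0)=-e-w/2$. On $[0,1]$ we use $\sigma\in[-1,0]$ as the time variable, and the inclusion becomes $dx/d\sigma\in v-N_K(x)$. Its solution is
$$
\hat x=\sigma e-[-\sigma-\tfrac12]_+\,w.
$$
It is interior for $\sigma<-\frac12$. For $-\frac12<\sigma<0$ it lies on the faces $i\in S$, with $\xi^i=c_i\dot\sigma>0$, and it meets the face $j$ at $t=1$. Since $\ip{n_i}{v}>0$ for all $i$, after $t=1$ every solution moves freely in the direction $-v$, inside ${\rm int}\,K$.

For small $\delta$, the arc $x^\delta$ does not meet the face $j$ while $\sigma\le-\frac14$. During that time, its orthogonal projection $y$ onto ${\rm span}\{n_i:i\in S\}=e^\perp$ satisfies
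$$
\frac12\frac d{d\sigma}|y|^2=\ip{w}{y}=-\sum_{i\in S}c_i|\ip{n_i}{y}|\le-c|y|,
$$
for some $c>0$. Since $|y|\le|\delta|$ at $\sigma=-\frac12$, we have $y=0$ at $\sigma=-\frac14$. At that moment $x^\delta=(\sigma+\alpha)e$, where $\alpha=\ip{e}{\delta}/|e|^2$. If $\alpha\le0$, this formula holds up to $\sigma=0$. If $\alpha>0$, the arc reaches the vertex at $\sigma=-\alpha$ and continues as $(\sigma+\alpha)\bar v$, because $v-\bar v\in N_K(\bar v)$. Therefore
$$
x^\delta(2)-\hat x(2)=x^\delta(1)=\begin{cases}\alpha e,&\alpha\le0,\\ \alpha\bar v,&\alpha>0.\end{cases}
$$
Since $\ip{r}{\delta}=\alpha\ip{r}{e}$, the inequalities \eqref{two} give $R(\delta)\le0$, and Lemma \ref{force} applies.

Consider the first $n$ components of a basic adjoint arc with $\lambda=1$. They equal $r$ before the contact and $q$ after $t=1$. By c), their inner product with $e$ is constant on $[0,1[$. By d), they are orthogonal to the $n_i$, $i\in S$, a.e. during the contact. So they equal $r$ there too.
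\end{proof}

\begin{theorem}\label{counter}
Let $0<2\kappa<\rho<1$. There is a problem $(P)$ in $\R^4$ on $[0,2]$, with $C^\infty$ functions $\psi^i$ and $f$, a linear cost and a unique optimal trajectory, that satisfies all the assumptions of \cite{PFS} with this $\rho$. All its basic multipliers have $\lambda>0$ and, for $\lambda=1$,
$$
\ip{\nabla\hat\psi^3(t)}{p(t\pm)}=-\kappa\ \mbox{ for all }t,\qquad\eta^3=\kappa\,\delta_1.
$$
In particular, none of them satisfies $({\rm S}_*)$.
\end{theorem}

\begin{proof}
Take $n_1=(1,0,0)$, $n_2=(0,1,0)$, $n_3=(\kappa,\kappa,1)$, $S=\{1,2\}$ and $j=3$. Then $e=(0,0,1)$. Put
$$
v=\frac{(1+2\kappa,\ \kappa,\ 2+\kappa^2)}{2+\kappa^2},\qquad
\bar v=\frac{(0,\,-\kappa,\ \kappa^2)}{2+\kappa^2},\qquad q=(-4,3,0),\qquad r=-\kappa e.
$$
The vector $\bar v$ lies in $K$ and is orthogonal to $n_1$ and $n_3$. Also $v-\bar v=(n_1+2n_3)/(2+\kappa^2)$. So $\bar v$ is the projection of $v$ onto $K$. The inequalities \eqref{two} read $-3\kappa/(2+\kappa^2)\le-\kappa\le0$, and they hold. Moreover,
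$$
\ip{n_3}{q}=\ip{n_3}{r}=-\kappa,\qquad q-r=-(4+\kappa^2)n_1+(3-\kappa^2)n_2+\kappa n_3.
$$
Lemma \ref{touch} thus gives a flat problem with the stated multipliers.

It remains to meet (A), which also restricts the $\psi^i$ away from their zero sets. Choose $C^\infty$ functions $g,\zeta,\chi$ on $\R$ as follows.
\begin{itemize}
\item $g(s)=s$ for $s\ge-1$, $g(s)=-s-8$ for $s\le-7$, and $-2<g<-1$ in between.
\item $0\le\zeta\le1$, $\zeta=1$ near $0$, and $\zeta$ is supported in $]-\frac12,\frac12[$.
\item $\chi(s)=s$ near $0$, $0\le\chi'\le1$, and $\chi'$ is supported in $]-\epsilon,\epsilon[$. Hence $|\chi|\le\epsilon$.
\end{itemize}
Define
$$
\psi^1=g(x_1),\quad\psi^2=g(x_2),\quad\psi^3=g(x_3)+\kappa\zeta(x_3)\big(\chi(x_1)+\chi(x_2)\big),\quad\psi^4=g(z-4),
$$
and take $\beta=1$. For small $\epsilon$, all $\psi^i>-2$, and $|\nabla\psi^i|\ge1-O(\epsilon)$ where $|\psi^i|\le1$. The only inner products of distinct gradients that can be nonzero are
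$$
\ip{\nabla\psi^i}{\nabla\psi^3}=\kappa\zeta(x_3)\chi'(x_i)\in[0,\kappa],\qquad i=1,2.
$$
Where one of them is nonzero, $|\nabla\psi^i|=1$ and $|\nabla\psi^3|\ge1-O(\epsilon)$. Since $2\kappa<\rho$, (A) holds for small $\epsilon$.

The resulting set $C$ is compact. Near the origin, $\psi^4<0$ and $\psi^i=\ip{n_i}{x}$ for $i\le3$. Multiply $f$ and the initial state of the flat problem by a small positive number, so that all its trajectories stay in this neighbourhood. As $K$ is a cone and the cost is linear, the optimal controls, $p$ and the $\eta^i$ are unchanged. Finally, put $C_T=C$.
\end{proof}

The jump in this example is $r=P_2P_1Q_{3,\theta}P_1\,q$, with $\theta=(1+2\kappa^2)/3$. The first projection raises $\ip{n_3}{p}$ from $-\kappa$ to $3\kappa$. The mass of $\eta^3$ is spent while this number is positive, and the last projection brings it back to $-\kappa$. This also indicates why \eqref{sign} does not follow from the penalization in \cite{PFS}. The approximating measures have the required sign, but they can concentrate at a time where the adjoint arcs do not converge uniformly, and then the product need not pass to the limit.

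If we stop the same problem at $T=1$ and leave the end point free, the optimal controls do not change. The atom now sits at $T$, where transversality prescribes $p(T)=(q,-1)$. So the sign condition in the free end point statement \cite[Corollary 4.2]{PFS} fails whatever values are given to $p$ at its other discontinuities.

We finish with the converse of Corollary \ref{survive}.

\begin{theorem}\label{class}
Let $\mathbf n$ be a dominant family with nonnegative inner products, and let $\theta\in[0,1]$. Call a reading of \eqref{sign} \emph{valid} if every global solution of every flat problem over $K$ has basic multipliers satisfying it.
\begin{itemize}
\item[(i)] $({\rm S}_\theta)$ is valid if and only if the $n_i$ are pairwise orthogonal.
\item[(ii)] $({\rm S}_*)$ is valid if and only if each $n_i$ is orthogonal to all but at most one of the others.
\end{itemize}
\end{theorem}

\begin{proof}
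Sufficiency is Corollary \ref{survive}. For necessity we use two or three of the normals. By linear independence, $K$ has a point at which exactly these are active. We translate and shrink the construction of Lemma \ref{touch} into a neighbourhood of that point. The directions orthogonal to the chosen normals do not affect \eqref{frechet}, since $q$ and $r$ will lie in their span. We may thus assume that the chosen normals form a basis and that there are no others.

(ii) Let $\ip{n_3}{n_1}>0$ and $\ip{n_3}{n_2}>0$, and take $S=\{1,2\}$, $j=3$. Write $n_3=b_1n_1+b_2n_2+e/|e|^2$. Then
$$
b_1\ip{n_3}{n_1}+b_2\ip{n_3}{n_2}=|b_1n_1+b_2n_2|^2>0,
$$
so we may assume that $b_2>0$. For large $L$ and small $\epsilon>0$, the vector $n_3+Ln_1-\epsilon n_2^\circ$ has positive coordinates in the basis $n_1,n_2,e$. Its projection onto $K$ is $-\epsilon n_2^\circ$. Let $v$ be its multiple with coordinate $1$ along $e$, and put
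$$
r=-e,\qquad q=r+\eta_1n_1+\eta_2n_2+n_3.
$$
The second inequality in \eqref{two} holds. The first does not involve $\eta_1$, and it holds for large $\eta_2$. We then choose $\eta_1$ so that $\ip{n_3}{q}=-1$. Lemma \ref{touch} gives $\eta^3(\{1\})=1$ and $a_3^\pm=-1$. So $({\rm S}_*)$ fails.

(i) Let $\ip{n_3}{n_2}>0$, and take $S=\{2\}$, $j=3$. The preceding construction without $n_1$ gives $\eta^3(\{1\})=1$ and $a_3^-=-1$. So $({\rm S}_0)$ fails. For $\theta>0$, take $v=|e|^2n_3$, for which $c_2>0$ and $\bar v=0$. Put $r=0$ and $q=n_3-\epsilon n_2$. Then \eqref{two} holds, $\eta^2(\{1\})=-\epsilon$ and $a_2^-=0$. For small $\epsilon>0$ we have $a_2^+>0$, and $({\rm S}_\theta)$ fails.
\end{proof}

\end{document}
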